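\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{case}{Case}
\newtheorem{problem}{Problem}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\overline{\mathcal{A}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bydef}{\stackrel{\rm def}{=}}

\title{Periodic routing to parallel non-observable queues:\\ a short proof of asymptotic equivalence and optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a dispatcher that feeds $k$ parallel queues of each of $R$ types without observing them. Service times are independent, the arrival rate is proportional to $k$, and each type has a fixed load below one. Anselmi, Gaujal and Nesti studied the policies that choose types by a pattern of fixed period and use round-robin within each type. For Poisson or deterministic arrivals and service times with a finite third moment, they proved that these policies asymptotically minimize the mean stationary waiting time, as $k\to\infty$, among periodic policies giving the same share of jobs to each type. The limit is that of a mixture of D/GI/1 queues, and with a finite fifth moment the variance converges too. We give a short proof, based on two elementary inequalities for the waiting time of one tagged job. It needs no stochastic orderings, subsequences or continuity theorems for queues. It also lowers the two moment conditions to the second and the third moment, and it covers renewal arrivals whose inter-arrival times have variance $o(1/k)$.
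\end{abstract}

\section{Introduction}

A dispatcher in a large computer system often has to assign jobs to servers without any feedback on their congestion. We are concerned with the following version of this problem:
\begin{itemize}
\item The assignment is a periodic sequence fixed in advance;
\item The servers work in parallel and may have different service time distributions;
\item Each server has its own first-come-first-served (FCFS) queue.
\end{itemize}
The goal is to minimize the mean stationary waiting time.

For one queue with a given arrival rate, evenly spaced arrivals are best \cite{Humblet,Hajek83}, and the best way to extract a given fraction of a stream is a balanced sequence \cite{Hajek85}. With three or more queues, one cannot in general give a balanced sequence to all of them at once \cite{AGH}. One therefore looks for bounds, such as those of \cite{HvdL} in terms of the unbalance of a sequence, or for asymptotic results.

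Anselmi, Gaujal and Nesti \cite{AGN} obtained such a result for a system with $k$ queues of each type, where $k\to\infty$ at fixed loads below one. Their policies select the type of each job by a pattern of fixed period and visit the queues of a type in round-robin order. Their main theorem \cite[Theorem~3]{AGN} says that all these policies have the same limiting mean waiting time, that of a mixture of D/GI/1 queues, and that no periodic policy with the same shares of jobs per type does better. It assumes Poisson or deterministic arrivals and a finite third moment of the service times. With a finite fifth moment, it also gives the limit of the variance. Anselmi \cite{Anselmi} later proved an optimality result within a wider set of open-loop policies, in a heavy-traffic many-server regime.

The only proof of the fixed-load theorem that we know is the original one. It bounds each queue by a GI/GI/1 queue and splits the values of $k$ into residue classes. Along each class, a recursion for the routing pattern and a comparison of Erlang distributions show that the bounding queues are monotone in the increasing convex order. This gives uniform integrability, which is combined with a continuity theorem for stationary waiting times. The matching lower bound uses \cite{Humblet}, a convexity property of the D/GI/1 queue and Karamata's inequality.

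\subsection{Contribution}

We replace these steps by two inequalities. Tag a job uniformly at random in one period of the policy and let $W$ be its waiting time. Let $D(c)$ be its waiting time in the limiting D/GI/1 queue, with the same service times and with inter-arrival times multiplied by $c$. Then, for $0<c<1$,
\[
D(1)\le \E[\,W\mid \text{type of the job, service times}\,]
\qquad\text{and}\qquad
W\le D(c)+Z_k(c).
\]
The first inequality holds for every competing policy and the second for the policies of \cite{AGN}. The error $Z_k(c)$ involves only the arrivals at the dispatcher. For Poisson or deterministic arrivals, it is distributed as a fixed random variable divided by $k$. The theorem follows by letting $k\to\infty$ and then $c\uparrow1$. The only queueing theorem used in this argument is the classical criterion for one fixed GI/GI/1 queue to have finite waiting time moments \cite{KW}.

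The proof gives convergence and asymptotic optimality of the $m$-th moment as soon as the service times have a finite moment of order $m+1$, which is exactly when the limit is finite. A few more lines extend this to renewal arrivals with inter-arrival variance $o(1/k)$. For such arrivals, the two inequalities also give the convergence in distribution proved in \cite[Theorem~2]{AGN}.

The tools are classical. The first inequality is the Jensen argument behind the optimality of even spacing \cite{Humblet,Hajek83}, combined with the cyclic case of Kac's return time formula \cite{Kac}. The second separates arrivals from services through a slightly faster deterministic stream. This device appears, with an exponential bound on the error, in \cite[Section~2.1]{FK}; see \cite{Wolff} for an earlier decoupling of arrivals and services in the study of delay moments. Our contribution lies in where these tools are applied. We average over the queue of the tagged job \emph{inside} the Jensen step, so no optimization over the rates of individual queues remains. We measure the error \emph{at the dispatcher}, so the fine structure of the non-renewal input of each queue is never needed.

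Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

\section{Parallel queueing model}
\label{sec:model}

There are $kR$ FCFS queues with unlimited buffers, labeled $(r,\kappa)$ by a type $r\in\{1,\dots,R\}$ and an index $\kappa\in\{1,\dots,k\}$. Service times at a queue of type $r$ are distributed as a positive random variable $S_r$ with finite mean $1/\mu_r$, whose law does not depend on $k$. Inter-arrival times at the dispatcher are distributed as a positive random variable $T^{(k)}$ with mean $1/(\lambda k)$. All service and inter-arrival times are independent. As in \cite{AGN}, we distinguish three cases, the first of which contains the other two.

\begin{case}\label{c:ren}
$\Var T^{(k)}$ is finite and is $o(1/k)$.
\end{case}
\begin{case}\label{c:poi}
$T^{(k)}$ is exponential, so that arrivals are Poisson.
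\end{case}
\begin{case}\label{c:det}
$T^{(k)}$ is constant.
\end{case}

A \emph{policy} is a periodic map $\pi=(\pi_1,\pi_2):\mathbb{Z}\to\{1,\dots,R\}\times\{1,\dots,k\}$, which sends job $j$ to queue $\pi(j)$. Let $L$ be a period of $\pi$ and let $V$ be uniform on $\{1,\dots,L\}$. We call $V$ the \emph{tagged job} and $I\bydef\pi_1(V)$ its type. Let
\[
0=N_0<N_1<N_2<\cdots
\]
be the integers $j\ge0$ such that $\pi(V-j)=\pi(V)$. Thus job $V-N_n$ is the $n$-th predecessor of the tagged job in its queue.

We number inter-arrival and service times backwards from the tagged job. Let $(T_i^{(k)})_{i\ge1}$ and $(S_{i,r})_{i\ge1}$ be copies of $T^{(k)}$ and $S_r$, independent of each other and of $V$, and put
\[
A_j\bydef\sum_{i=1}^j T_i^{(k)},\qquad B_n\bydef\sum_{i=1}^n S_{i,I}.
\]
The $n$-th predecessor arrived $A_{N_n}$ time units before the tagged job, and the last $n$ predecessors brought $B_n$ units of work. The \emph{stationary waiting time} under $\pi$ is defined by Loynes' formula \cite{Loynes},
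\begin{equation}\label{eq:W}
W^{(k)}(\pi)\bydef\sup_{n\ge0}\,\bigl(B_n-A_{N_n}\bigr)\in[0,\infty].
\end{equation}

Finally, fix a vector $p=(p_1,\dots,p_R)$ of positive integers and let
\[
\|p\|\bydef\sum_r p_r,\qquad \tau_r\bydef\frac{\|p\|}{\lambda p_r},\qquad \rho\bydef\max_r\frac1{\mu_r\tau_r}.
\]
Let $W_r(p)\bydef\sup_{n\ge0}\sum_{i=1}^n(S_{i,r}-\tau_r)$ be the stationary waiting time of the D/GI/1 queue with inter-arrival time $\tau_r$ and service time $S_r$. We write $W(p)$ for the mixture of the $W_r(p)$ with weights $p_r/\|p\|$.

\subsection{Discussion}

We record how this description matches that of \cite{AGN}.
\begin{itemize}
\item Let $q_{r,\kappa}$ be the fraction of jobs sent to $(r,\kappa)$. The event $\pi(V)=(r,\kappa)$ has probability $q_{r,\kappa}$, and given this event the tagged job has a uniform position in the periodic arrival pattern of that queue. So \eqref{eq:W} is the mixture, with weights $q_{r,\kappa}$, of the stationary waiting times of the individual queues. This is the definition used in \cite{AGN}.
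\item In \cite{AGN}, every $q_{r,\kappa}$ is positive and their least common denominator must be a period. We drop both requirements, which only enlarges the set of competing policies.
\item Service times carry a superscript $k$ in \cite{AGN}, but their laws are implicitly fixed there too, since they define the limit $W(p)$. The stability assumption made there, $\lambda p_r/\|p\|<\mu_r$ for all $r$, is $\rho<1$.
\end{itemize}

\section{Main results}
\label{sec:main}

Let $\A_p(k)$ be the set of policies that send a fraction $p_r/\|p\|$ of the jobs to type $r$, that is, for which $\Pr(I=r)=p_r/\|p\|$ for all $r$.

\begin{problem}[\cite{AGN}]\label{prob}
Minimize $\E W^{(k)}(\pi)$ over $\pi\in\A_p(k)$.
\end{problem}

\subsection{A class of periodic policies}

Let $\C_p^{(k)}$ be the set of policies with the following two properties:
\begin{itemize}
\item $\pi_1$ has period $\|p\|$ and takes each value $r$ exactly $p_r$ times in a period;
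\item For each $r$, successive jobs of type $r$ visit $(r,1),\dots,(r,k)$ in cyclic order.
\end{itemize}
These policies have period $k\|p\|$ and belong to $\A_p(k)$. They are the policies of \cite{AGN}, except that we do not prescribe where each cycle starts.

\subsection{Asymptotic equivalence and optimality}

The first statement is \cite[Theorem~2]{AGN}. It needs only finite mean service times.

\begin{theorem}\label{th:dist}
Assume Case~\ref{c:ren} and $\rho<1$. For any choice of $\pi^{(k)}\in\C_p^{(k)}$, $k\ge1$, the waiting time $W^{(k)}(\pi^{(k)})$ converges in distribution to $W(p)$ as $k\to\infty$.
\end{theorem}

The second statement is the main one. Its proof does not use the first.

\begin{theorem}\label{th:main}
Assume Case~\ref{c:ren} and $\rho<1$. Let $m\ge1$ be an integer such that $\E S_r^{m+1}<\infty$ for all $r$. Then
\begin{equation}\label{eq:opt}
\E\bigl[W(p)^m\bigr]\le\E\bigl[W^{(k)}(\pi)^m\bigr]\qquad\text{for all $k$ and all }\pi\in\A_p(k),
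\end{equation}
and, for any choice of $\pi^{(k)}\in\C_p^{(k)}$, $k\ge1$,
\begin{equation}\label{eq:mom}
\lim_{k\to\infty}\E\bigl[W^{(k)}(\pi^{(k)})^m\bigr]=\E\bigl[W(p)^m\bigr]<\infty.
\end{equation}
In particular, if $\E S_r^2<\infty$ for all $r$, then
\begin{equation}\label{eq:mean}
\lim_{k\to\infty}\,\inf_{\pi\in\A_p(k)}\E W^{(k)}(\pi)=\lim_{k\to\infty}\E W^{(k)}(\pi^{(k)})=\E W(p),
\end{equation}
and if $\E S_r^3<\infty$ for all $r$, then
\begin{equation}\label{eq:var}
\lim_{k\to\infty}\Var W^{(k)}(\pi^{(k)})=\sum_r\frac{p_r}{\|p\|}\Bigl(\Var W_r(p)+\bigl(\E W_r(p)-\E W(p)\bigr)^2\Bigr).
\end{equation}
\end{theorem}

By \eqref{eq:opt}, the infimum in \eqref{eq:mean} may be restricted to any subset of $\A_p(k)$ containing $\pi^{(k)}$. Hence Theorem~\ref{th:main} contains \cite[Theorem~3]{AGN}, which gives \eqref{eq:mean} and \eqref{eq:var} in Cases~\ref{c:poi} and~\ref{c:det} under finite third and fifth moments, respectively.

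\section{Proofs}
\label{sec:proofs}

We first establish the two inequalities announced in the introduction and then deduce the theorems. We use the following textbook result of Kiefer and Wolfowitz \cite{KW}; see also \cite[Theorem~X.2.1]{Asmussen}. Only the ``if'' part enters the proofs.

\begin{fact}\label{f:KW}
Let $(X_i)$ and $(Y_i)$ be independent i.i.d.\ sequences of nonnegative random variables with $\E X_1<\E Y_1<\infty$, and let $m\ge1$. Then $\sup_{n\ge0}\sum_{i=1}^n(X_i-Y_i)$ has a finite $m$-th moment if and only if $\E X_1^{m+1}<\infty$.
\end{fact}

Throughout, $\rho<1$. For $\pi\in\A_p(k)$ and $c>0$, let
\[
D(c)\bydef\sup_{n\ge0}\,\bigl(B_n-cn\tau_I\bigr).
\]
The law of the random function $D$ depends neither on $k$ nor on $\pi$, and $D(1)$ is distributed as $W(p)$. As a supremum of nonincreasing affine functions, $D$ is nonincreasing and convex. Almost surely $B_n/n\to1/\mu_I$, so $D$ is finite, and hence continuous, on $(\rho,\infty)$. In particular,
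\begin{equation}\label{eq:cont}
D(c)\downarrow D(1)\quad\text{almost surely as }c\uparrow1.
\end{equation}

Let $\G$ be the $\sigma$-field generated by $I$ and all the $S_{i,r}$. Conditioning on $\G$ fixes the type of the tagged job but leaves its queue random.

\begin{lemma}\label{lm:low}
If $\pi\in\A_p(k)$, then $\E[W^{(k)}(\pi)\mid\G]\ge D(1)$ almost surely.
\end{lemma}
\begin{proof}
Fix $i\ge1$ and a queue $(r,\kappa)$ used by $\pi$. Over one period, the gaps between the indices of its successive jobs add up to $L$. As $V$ ranges over the jobs of this queue in $\{1,\dots,L\}$, the difference $N_i-N_{i-1}$ runs once through these gaps. Each value of $V$ has probability $1/L$, so
\[
\E\bigl[(N_i-N_{i-1})\mathbf 1_{\{\pi(V)=(r,\kappa)\}}\bigr]=1.
\]
Summing over $i\le n$ and over the at most $k$ queues of type $r$ in use, we get $\E[N_n\mathbf 1_{\{I=r\}}]\le nk$. By independence,
\[
\E[A_{N_n}\mid\G]=\frac{\E[N_n\mid I]}{\lambda k}\le\frac{nk}{\lambda k}\,\frac{\|p\|}{p_I}=n\tau_I.
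\]
Thus \eqref{eq:W} gives $\E[W^{(k)}(\pi)\mid\G]\ge B_n-n\tau_I$ for every $n$, and we take the supremum over $n$.
\end{proof}

For $0<c<1$, let
\[
M_k(c)\bydef\sup_{j\ge0}\Bigl(\frac{cj}{\lambda k}-A_j\Bigr),\qquad Z_k(c)\bydef\frac{\|p\|}{\lambda k}+M_k(c).
\]

\begin{lemma}\label{lm:up}
If $\pi\in\C_p^{(k)}$ and $0<c<1$, then $W^{(k)}(\pi)\le D(c)+Z_k(c)$.
\end{lemma}
\begin{proof}
By the cyclic order, exactly $nk$ of the $N_n$ jobs $V-N_n,\dots,V-1$ have type $I$. Any $\|p\|$ consecutive jobs include $p_I$ of that type, so $nk\le p_I(N_n/\|p\|+1)$. Equivalently, $n\tau_I\le(N_n+\|p\|)/(\lambda k)$. Therefore, for every $n$,
\[
B_n-A_{N_n}\le\bigl(B_n-cn\tau_I\bigr)+\frac{c\|p\|}{\lambda k}+\Bigl(\frac{cN_n}{\lambda k}-A_{N_n}\Bigr)\le D(c)+Z_k(c).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:err}
In Case~\ref{c:ren}, $\E[Z_k(c)^m]\to0$ as $k\to\infty$, for every $0<c<1$ and every integer $m\ge1$.
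\end{lemma}
\begin{proof}
It is enough to treat $M_k(c)$. In Cases~\ref{c:poi} and~\ref{c:det}, the law of
\[
kM_k(c)=\sup_{j\ge0}\sum_{i=1}^j\bigl(c/\lambda-kT_i^{(k)}\bigr)
\]
does not depend on $k$, and all its moments are finite by Fact~\ref{f:KW}. This settles the cases covered by \cite[Theorem~3]{AGN}.

In the general case, we use Kingman's martingale argument \cite{Kingman}. Put $a=1/(\lambda k)$, $b=\E[(T^{(k)})^2]$ and $\theta_k=2(1-c)a/b$. Since $b=o(1/k)$, we have $\theta_k\to\infty$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $1+y\le e^y$ give
\[
\E\, e^{\theta_k(ca-T^{(k)})}\le\exp\bigl(\theta_kca-\theta_ka+\theta_k^2b/2\bigr)=1.
\]
So $(e^{\theta_k(caj-A_j)})_{j\ge0}$ is a nonnegative supermartingale started at $1$. The maximal inequality yields $\Pr(M_k(c)>x)\le e^{-\theta_kx}$ for $x\ge0$, whence $\E[M_k(c)^m]\le m!/\theta_k^m\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dist}}

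Write $W=W^{(k)}(\pi^{(k)})$ and fix $c\in(\rho,1)$. By Lemma~\ref{lm:up}, the slack $Y\bydef D(c)+Z_k(c)-W$ is nonnegative. Since $Z_k(c)$ is independent of $\G$, Lemma~\ref{lm:low} gives $\E[Y\mid\G]\le D(c)-D(1)+\E Z_k(c)$. Now $|W-D(1)|\le D(c)-D(1)+Z_k(c)+Y$, so
\[
\E\bigl[\,|W-D(1)|\bigm|\G\bigr]\le2\bigl(D(c)-D(1)\bigr)+2\,\E Z_k(c),
\]
and consequently
\[
\E\min\{1,|W-D(1)|\}\le2\,\E\min\{1,D(c)-D(1)\}+2\,\E Z_k(c).
\]
By Lemma~\ref{lm:err}, \eqref{eq:cont} and bounded convergence, the right-hand side vanishes when we let $k\to\infty$ and then $c\uparrow1$. Thus $W-D(1)\to0$ in probability, while $D(1)$ has the law of $W(p)$ for every $k$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Write $|X|_m=(\E|X|^m)^{1/m}$. For all $\pi\in\A_p(k)$ and $c\in(\rho,1)$,
\begin{subequations}
\begin{align}
|W^{(k)}(\pi)|_m&\ge|D(1)|_m=|W(p)|_m,\label{eq:a}\\
|W^{(k)}(\pi^{(k)})|_m&\le|D(c)|_m+|Z_k(c)|_m.\label{eq:b}
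\end{align}
\end{subequations}
In \eqref{eq:a}, which is \eqref{eq:opt}, we have used Lemma~\ref{lm:low} and the conditional Jensen inequality. In \eqref{eq:b}, we have used Lemma~\ref{lm:up} and Minkowski's inequality.

By \eqref{eq:b} and Lemma~\ref{lm:err}, $\limsup_k|W^{(k)}(\pi^{(k)})|_m\le|D(c)|_m$. Fact~\ref{f:KW}, applied for each $r$ with $X_i=S_{i,r}$ and $Y_i=c\tau_r$, shows that $|D(c)|_m<\infty$ for every $c>\rho$. Hence $|D(c)|_m\to|D(1)|_m<\infty$ as $c\uparrow1$, by \eqref{eq:cont} and dominated convergence. Together with \eqref{eq:a}, this proves \eqref{eq:mom}.

Taking $m=1$ gives \eqref{eq:mean}, because the infimum lies between $\E W(p)$ and $\E W^{(k)}(\pi^{(k)})$. Taking $m=1$ and $m=2$ gives $\Var W^{(k)}(\pi^{(k)})\to\Var W(p)$, which is the right-hand side of \eqref{eq:var} by the law of total variance. \qed

\section{Conclusions}
\label{sec:concl}

The asymptotic solution of Problem~\ref{prob} found in \cite{AGN} comes down to two counts of the distance $N_n$ between a job of type $r$ and its $n$-th predecessor in the same queue. Under any policy in $\A_p(k)$, this distance is at most $nk\|p\|/p_r$ on average. Under a policy in $\C_p^{(k)}$, it is always at least $nk\|p\|/p_r-\|p\|$. The two bounds differ by $\|p\|$ arrivals at the dispatcher, which take a mean time of order $1/k$ whatever the order of the types within the pattern. This is why that order has no effect in the limit.

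\begin{thebibliography}{99}

\bibitem{AGH} E.~Altman, B.~Gaujal and A.~Hordijk. Balanced sequences and optimal routing. \emph{J. ACM}, 47:752--775, 2000.

\bibitem{Anselmi} J.~Anselmi. Asymptotically optimal open-loop load balancing. \emph{Queueing Systems}, 2017. doi:10.1007/s11134-017-9547-9.

\bibitem{AGN} J.~Anselmi, B.~Gaujal and T.~Nesti. Control of parallel non-observable queues: asymptotic equivalence and optimality of periodic policies. \emph{Stochastic Systems}, 5(1):120--145, 2015. Theorem numbers refer to arXiv:1404.4547.

\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, 2nd edition, 2003.

\bibitem{FK} S.~Foss and D.~Korshunov. Heavy tails in multi-server queue. \emph{Queueing Systems}, 52:31--48, 2006. arXiv:1303.4705.

\bibitem{Hajek83} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{J. ACM}, 30:834--851, 1983.

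\bibitem{Hajek85} B.~Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.}, 10:543--556, 1985.

\bibitem{HvdL} A.~Hordijk and D.~van der Laan. The unbalance and bounds on the average waiting time for periodic routing to one queue. \emph{Math. Methods Oper. Res.}, 2004. doi:10.1007/s001860300319.

\bibitem{Humblet} P.~A. Humblet. Determinism minimizes waiting time in queues. Technical report, Laboratory for Information and Decision Systems, MIT, 1982.

\bibitem{Kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. \emph{Ann. Math. Statist.}, 27:147--161, 1956.

\bibitem{Kingman} J.~F.~C. Kingman. A martingale inequality in the theory of queues. \emph{Proc. Cambridge Philos. Soc.}, 60:359--361, 1964.

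\bibitem{Loynes} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem{Wolff} R.~W. Wolff. On finite delay-moment conditions in queues. \emph{Oper. Res.}, 39(5):771--775, 1991.

\end{thebibliography}

\end{document}
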